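# Global Newton Convergence after Elimination with Off-Diagonal Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider systems $Ay+\Phi y=0$, where $A$ is an irreducible nonsingular M-matrix with symmetric sparsity pattern and $\Phi$ is diagonal, continuously differentiable, convex and isotone. Some unknowns are eliminated by means of equally many equations, whose indexes need not be those of the unknowns. We determine all the choices for which Newton's method on the reduced system converges globally for every system with a given graph. The mismatched indexes must be paired by bridges of the elimination graph, all pointing away from one vertex. Every other choice is singular, or admits a system whose iterates cycle or diverge. In particular, for three-point discretizations of $y''=\varphi(t,y)$ with such nonlinearities, undamped multiple shooting converges from every starting point, whereas shooting from both ends to a fitting point may diverge.

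**Keywords**—Mildly nonlinear systems, M-matrices, Functional elimination, Global Newton theorem, Multiple shooting.

## 1. INTRODUCTION

For a convex mildly nonlinear system with an M-matrix as linear part, Newton's method converges from every starting point, and it does so monotonically after the first step [1]. Milaszewicz and Abdel Masih [2] and Milaszewicz [3] studied *accurate* functional elimination, in which the eliminated unknowns and the equations used for them have the same indexes. They showed that it preserves the hypotheses of the monotone Newton theorem and improves the iterates. Remark 3.5 in [3] touches on the use of an equation with another index, for one unknown that enters linearly. It reports that the hypotheses may be lost, and that convergence is slower when they are kept.

This leaves open whether convergence itself is lost. The question has some practical content, because for tridiagonal systems the eliminations with off-diagonal pivots include the shooting methods, in particular the multiple shooting method of [4]. In this note it is answered for every connected graph and every choice of equations and unknowns, by a necessary and sufficient condition (Theorem 2.3). The reduced systems that satisfy the condition need not be convex. Their convergence is obtained from one component of the iterates, which remains monotone.

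As for related work, nonlinear elimination for general systems is analyzed in [5], and the local convergence of Newton's method with and without intermediate unknowns is compared in [6]. Affine invariant sufficient conditions for monotone convergence are given in [7], and global monotone convergence of some nonlinearly preconditioned Newton methods is proven in [8]. We know of no earlier classification of the present kind, nor of an earlier proof of its consequence for multiple shooting (Corollary 5.4).

## 2. THE REDUCED ITERATIONS AND THEIR GRAPH

Let $G$ be a connected graph on $V:=\{1,\dots,n\}$. A matrix $A$ *has graph* $G$ if, for $i\ne j$, $a_{ij}\ne0$ exactly when $ij$ is an edge. We denote by $\mathcal M(G)$ the class of mappings $F=(f_i)$ of the form

$$Fy=Ay+\Phi y,\qquad (\Phi y)_i=\varphi_i(y_i),\tag{2.1}$$

where $A$ is a nonsingular M-matrix with graph $G$, not necessarily symmetric, and each $\varphi_i\in C^1(\mathbb R)$ is convex and nondecreasing. Constant terms are included in $\Phi$. Inequalities are meant componentwise. Subvectors and submatrices are written $y_X$ and $A[X,Y]$, the unit vectors are $e^j$, and $e:=(1,\dots,1)^t$.

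Whatever its graph, a mapping (2.1) is a homeomorphism of $\mathbb R^n$ with isotone inverse [1, Section 13.5]. Its root will be denoted $y^*$. For any $z$ and $w$,

$$Fz-Fw=B(z-w),\tag{2.2}$$

where $B-A$ is a nonnegative diagonal matrix of difference quotients. Both $B$ and $F'(z)$ are nonsingular M-matrices with graph $G$. By convexity, the Newton mapping $N(z):=z-F'(z)^{-1}Fz$ satisfies

$$F\,N(z)\ge0,\quad\text{whence}\quad N(z)\ge y^*,\qquad\forall\,z\in\mathbb R^n.\tag{2.3}$$

Now let $P$ and $Q$ be nonempty subsets of $V$ of equal size, with complements $P^c$ and $Q^c$. The equations in $P$ and the unknowns in $Q$ are to be *retained*. The elimination $(P,Q)$ is *well defined* for $F$ if, for every $u\in\mathbb R^Q$, the system

$$z_Q=u,\qquad f_i(z)=0,\quad i\in P^c,$$

has exactly one solution $z=Eu$, and $F'(z)[P^c,Q^c]$ is nonsingular. Then $E$ is continuously differentiable, and the reduced system is

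$$\overline Fu:=(F(Eu))_P=0.\tag{2.4}$$

We call $(P,Q)$ *safe* for $G$ if, for every $F\in\mathcal M(G)$, it is well defined and the Newton iterates $u^k$ for (2.4) converge to $y^*_Q$ from every $u^0$.

The next two lemmas collect known facts; see [5] for the first and [9] for the theory of M-matrices.

**LEMMA 2.1.** *If the elimination is well defined, then $\overline F'$ is everywhere nonsingular, and*

$$u^{k+1}=w^{k+1}_Q,\qquad\text{where}\quad w^{k+1}:=N(Eu^k).\tag{2.5}$$

PROOF. Let $z=Eu$. The rows $Q$ of $E'(u)$ form the identity, so $F'(z)E'(u)$ is injective. Its rows $P^c$ vanish and its rows $P$ form $\overline F'(u)$, which is thus nonsingular. It follows that $F'(z)^{-1}Fz=E'(u)\overline F'(u)^{-1}\overline Fu$. Now take the components in $Q$. ∎

For a nonempty $X\subset V$, let $G_X$ be the graph on $X$ in which two vertices are adjacent if $G$ joins them by a path with no interior vertex in $X$. This is the usual elimination graph, and it is connected. With $Y:=V\setminus X$, we write

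$$S_X(B):=B[X,X]-B[X,Y]\,B[Y,Y]^{-1}B[Y,X].$$

**LEMMA 2.2.** *Let $B$ be a nonsingular M-matrix with graph $G$. The following propositions hold:*

(i) *$S_X(B)$ is a nonsingular M-matrix with inverse $B^{-1}[X,X]$.*

(ii) *For $i\neq j$, $-S_X(B)_{ij}$ is the sum of the weights of the walks from $i$ to $j$ with interior in $Y$. The weight of a walk is positive and does not depend on $X$. In particular, $S_X(B)$ has graph $G_X$.*

(iii) *If $(B\delta)_Y\le0$, then $(B\delta)_X\ge S_X(B)\delta_X$, with equality if $(B\delta)_Y=0$.*

(iv) *If the column sums of $B$ are positive, then so are those of $S_X(B)$.*

PROOF. Statement (i) is standard. For (ii), expand $B[Y,Y]^{-1}$ in the Neumann series of its Jacobi splitting. The weight of a walk is the product of the $|b_{lm}|$ along it, divided by the product of the $b_{ll}$ at its interior vertices. The identity

$$(B\delta)_X=S_X(B)\delta_X+B[X,Y]\,B[Y,Y]^{-1}(B\delta)_Y$$

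gives (iii). Applied to $B^t$ and $\delta=e$, it gives (iv). ∎

From now on, $T:=P\cup Q$ and $R:=V\setminus T$. The vertices in $Q\setminus P$ are called *tails*, and those in $P\setminus Q$ *heads*. Thus $P^c$ consists of $R$ and the tails, while $Q^c$ consists of $R$ and the heads. An *arrow* $qp$ is an edge of $G_T$ that joins a tail $q$ to a head $p$. Recall that a *bridge* is an edge whose removal disconnects the graph. If an arrow is a bridge of $G_T$, the two resulting components are called its *tail side* and its *head side*.

**THEOREM 2.3.** *The elimination $(P,Q)$ is safe for $G$ if and only if*

(a) *every tail and every head lies on exactly one arrow,*

(b) *every arrow is a bridge of $G_T$, and*

(c) *some vertex $\rho\in T$ lies on the tail side of every arrow.*

Sufficiency is proven in Section 3 and necessity in Section 4.

REMARK 2.4. Accurate elimination is the case $P=Q$, in which there are no arrows. In the other cases the theorem is not an instance of the global Newton theorem for convex mappings. For example, take $n=3$ and $A=\operatorname{tridiag}(-1,2,-1)$, and eliminate $y_2$ by means of $f_1$. Conditions (a)–(c) hold, but $\overline f_3=2y_3+\varphi_3(y_3)-2y_1-\varphi_1(y_1)$ is in general neither convex nor concave.

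## 3. CONVERGENCE AFTER SAFE ELIMINATION

**LEMMA 3.1.** *If* (a) *holds, then the elimination is well defined for every $F\in\mathcal M(G)$.*

PROOF. For given $y_T$, the equations in $R$ form a system of type (2.1) in $y_R$. Its solution is a continuously differentiable and isotone function of $y_T$. Substitution in the remaining equations gives functions $\hat f_i(y_T)$, $i\in T$, with Jacobian matrix $S_T(F')$.

Let $qp$ be an arrow. By (a) and Lemma 2.2(ii), $\hat f_q$ depends on no head other than $p$, and $\partial_p\hat f_q<0$. Take a path $p=i_0,i_1,\dots,i_m=q$ with interior in $R$, and let $y_p\uparrow+\infty$ with the rest of $y_T$ fixed. No component of $y$ decreases. If $y_{i_{l-1}}\to+\infty$ while $y_{i_l}$ remains bounded, then $f_{i_l}\to-\infty$. This is impossible for $l<m$, so inductively $y_{i_{m-1}}\to+\infty$ and $\hat f_q\to-\infty$. In the same way, $\hat f_q\to+\infty$ as $y_p\downarrow-\infty$. Hence $\hat f_q=0$ determines $y_p$ uniquely from $y_Q$.

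Finally, the Schur complement of $F'[R,R]$ in $F'[P^c,Q^c]$ is $S_T(F')[Q\setminus P,P\setminus Q]$. By (a), it has exactly one nonzero entry in each row and each column. ∎

**LEMMA 3.2.** *Suppose that* (a) *holds and that $Fw\ge0$. Let $z:=Ew_Q$, $\delta:=z-w$ and $S:=S_T(B)$, with $B$ as in* (2.2). *Then*

$$\delta_T\ge0\qquad\text{and}\qquad(Fz)_T\ge S\delta_T.$$

PROOF. Since $(B\delta)_R=-(Fw)_R\le0$, Lemma 2.2(iii) gives $(Fz)_T\ge(B\delta)_T\ge S\delta_T$. The vector $\delta_T$ vanishes except at the heads. For an arrow $qp$, row $q$ of the inequality therefore reads $0\ge s_{qp}\delta_p$, with $s_{qp}<0$. ∎

The residual $Fz$ may have negative components, at the neighbors of the heads. The next lemma shows that they are outweighed in component $\rho$ of the Newton step.

**LEMMA 3.3.** *Suppose that* (a)–(c) *hold, that $Fw\ge0$, and that $z:=Ew_Q$. Then $N(z)_\rho\le w_\rho$, with equality only if $z=y^*$.*

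PROOF. Multiplying the equations by positive constants changes neither $E$ nor $N$. Taking as constants the components of $(A^t)^{-1}e$, we may suppose that $A$ has positive column sums. The same is then true of $S:=S_T(B)$ and of $\widetilde S:=S_T(F'(z))$.

Let $\psi^t$ be row $\rho$ of $\widetilde S^{-1}$. All its components are positive, because $\widetilde S$ is irreducible. A head lies on the head side of its own arrow, so $\rho\in Q$ and $z_\rho=w_\rho$. As $Fz$ vanishes outside $P$, Lemma 2.2(i) yields

$$w_\rho-N(z)_\rho=\sum_{i\in P}\psi_if_i(z).\tag{3.1}$$

Let $qp$ be an arrow with head side $H$. Suppose that the maximum of $\psi$ over $H$ is attained at some $j\ne p$. All the neighbors of $j$ in $G_T$ belong to $H$, whence

$$(\widetilde S^t\psi)_j\ge\psi_j\,(\widetilde S^te)_j>0.$$

But $\widetilde S^t\psi=e^\rho$, and $\rho\notin H$ by (c). This contradiction shows that $\psi_j\le\psi_p$ for all $j\in H$. The only neighbor of $p$ outside $H$ is $q$, and $q\notin P$. Consequently,

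$$\gamma_p:=\sum_{i\in P}\psi_is_{ip}\ \ge\ \psi_p\sum_{i\in P}s_{ip}\ \ge\ \psi_p\sum_{i\in T}s_{ip}\ >\ 0.$$

By Lemma 3.2, $(Fz)_P=(S\delta_T)_P+v$ with $v\ge0$, and (3.1) becomes

$$w_\rho-N(z)_\rho=\sum_{p\in P\setminus Q}\gamma_p\delta_p+\sum_{i\in P}\psi_iv_i\ \ge\ 0.$$

Equality forces $\delta_T=0$ and $v=0$, so that $Fz=0$. ∎

**THEOREM 3.4.** *If* (a)–(c) *hold and $F\in\mathcal M(G)$, then $u^k\to y^*_Q$ for every $u^0$, and*

$$u^1_\rho\ge u^2_\rho\ge\dots\ge y^*_\rho.$$

*The convergence is quadratic if the $\varphi_i'$ are locally Lipschitz continuous.*

PROOF. The inequalities follow from (2.3), (2.5) and Lemma 3.3. Thus all the $w^k$, $k\ge1$, belong to the closed set

$$K:=\{w:\ Fw\ge0,\ w_\rho\le w^1_\rho\}.$$

On $K$ we have $w\ge y^*$, and for each edge $ij$ of $G$,

$$|a_{ij}|\,w_j\le a_{ii}w_i+\varphi_i(w_i)+\sum_{l\ne i,j}a_{il}y_l^*.$$

An upper bound for $w_i$ therefore gives one for $w_j$. Since $G$ is connected, $K$ is compact.

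The continuous function $w\mapsto w_\rho-N(Ew_Q)_\rho$ takes at $w^k$ the value $w^k_\rho-w^{k+1}_\rho$, which tends to $0$. It thus vanishes at every accumulation point $w$. Lemma 3.3 then gives $Ew_Q=y^*$, so $w_Q=y^*_Q$.

The last statement follows from (2.5), since $E$ is continuously differentiable and $N(z)-y^*=O(\|z-y^*\|^2)$. ∎

We can also extend the comparison in [3, Remark 3.5]. Let $\hat E$ correspond to the accurate elimination $(T,T)$. If $R$ is empty, then $\hat E$ is the identity and the $\hat w^k$ below are the ordinary Newton iterates.

**THEOREM 3.5.** *Suppose that* (a) *holds and that $Fy^0\ge0$. Starting from $w^0=\hat w^0=y^0$, let $w^{k+1}:=N(Ew^k_Q)$ and $\hat w^{k+1}:=N(\hat E\hat w^k_T)$. Then $y^*\le\hat w^k\le w^k$ for all $k$.*

PROOF. If $x\le z$ and $Fx\ge0$, then $N(x)\le x$. The convexity of $F$ and the isotonicity of $F'$ give

$$Fz+F'(z)(N(x)-z)\le Fx+F'(z)(N(x)-x)\le Fx+F'(x)(N(x)-x)=0,$$

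whence $N(x)\le N(z)$.

Assume that $\hat w^k\le w^k$, and take $x:=\hat E\hat w^k_T$ and $z:=Ew^k_Q=\hat Ez_T$. Lemma 3.2 for $(T,T)$ gives $Fx\ge0$. For $(P,Q)$ it gives $z_T\ge w^k_T\ge\hat w^k_T$. Since $\hat E$ is isotone, $x\le z$, and the induction step follows. The lower bound is (2.3). ∎

## 4. CYCLES AND DIVERGENCE

Two kinds of failure will be constructed. The first requires only two nonlinear equations.

Let $s$ be a tail and $t$ a head, and let $A$ be a nonsingular M-matrix for which $A[P^c,Q^c]$ is nonsingular. Define $d\in\mathbb R^n$ by

$$d_Q=0,\qquad(Ad)_s=-1,\qquad(Ad)_i=0,\quad i\in P^c\setminus\{s\},\tag{4.1}$$

and set

$$\sigma:=-S_{\{s,t\}}(A)_{st},\qquad\theta(A):=\sigma\,d_t.$$

**LEMMA 4.1.** *Suppose that $A$ has graph $G$ and that $\theta(A)\notin[0,1]$. Then there is $F\in\mathcal M(G)$ with linear part $A$, of class $C^\infty$ and with bounded first and second derivatives, for which the elimination is well defined and the reduced Newton mapping has a cycle of period three. The mapping is constant near each point of the cycle.*

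PROOF. Take $\varphi_i=0$ for $i\ne s,t$. Since $s\in Q$ and $t\in P$, the equations in $P^c$ are linear in the unknowns in $Q^c$, with matrix $A[P^c,Q^c]$. So the elimination is well defined. Each $w=N(z)$ satisfies all the linear equations, whence

$$Ew_Q=w+f_s(w)\,d.$$

Eliminate the linear equations accurately, write $(x,y):=(y_s,y_t)$, and divide each of the two remaining equations by the modulus of its off-diagonal coefficient. We obtain

$$g_1=ax-y+\chi_1(x),\qquad g_2=-x+by+\chi_2(y),$$

with $a,b>0$, $ab>1$ and $f_s=\sigma g_1$. Here $\chi_1$ and $\chi_2$ are positive multiples of $\varphi_s$ and $\varphi_t$. A step of (2.5) finds the root $(x,y)$ of the current linearization of $(g_1,g_2)$. The next linearization is taken at

$$(x,\tilde y),\qquad\tilde y:=y+\theta\,g_1(x,y).$$

Consider first $\chi_1=\kappa(x-\xi)_+$ and $\chi_2=\kappa(y-\eta)_+$, where $r_+:=\max(r,0)$. A linearization is described by a *state* $(\epsilon_1,\epsilon_2)$, where $\epsilon_i$ is $1$ or $0$ according as the sloping or the flat piece of $\chi_i$ is used. Note that

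$$\kappa(x-\xi)=y-ax\ \text{ if }\epsilon_1=1,\qquad\kappa(y-\eta)=x-by\ \text{ if }\epsilon_2=1.\tag{4.2}$$

Also, $g_1(x,y)=ax-y$ if $x<\xi$. If $x>\xi$, then $g_1(x,y)$ equals $0$ for $\epsilon_1=1$ and $\kappa(x-\xi)$ for $\epsilon_1=0$. In the following tables the limits refer to $\kappa\to\infty$. The inequalities hold for large $\kappa$, and they follow from the limits and from (4.2).

If $\theta>1$, choose $\xi=1$ and $a<\eta<1/b+\theta(a-1/b)$.

| State | Limit of $(x,y)$ | $x$ | $\tilde y$ | Next state |
|---|---|---|---|---|
| $(1,0)$ | $(1,\,1/b)$ | $<\xi$ | $\to1/b+\theta(a-1/b)>\eta$ | $(0,1)$ |
| $(0,1)$ | $(\eta/a,\,\eta)$ | $>\xi$ | $\to+\infty$ | $(1,1)$ |
| $(1,1)$ | $(1,\,\eta)$ | $>\xi$ | $=y<\eta$ | $(1,0)$ |

If $\theta<0$, choose $\xi=-1$ and $\eta<-a$.

| State | Limit of $(x,y)$ | $x$ | $\tilde y$ | Next state |
|---|---|---|---|---|
| $(0,0)$ | $(0,\,0)$ | $>\xi$ | $\to-\infty$ | $(1,0)$ |
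| $(1,0)$ | $(-1,\,-1/b)$ | $>\xi$ | $\to-1/b>\eta$ | $(1,1)$ |
| $(1,1)$ | $(-1,\,\eta)$ | $<\xi$ | $\to\eta-\theta(a+\eta)<\eta$ | $(0,0)$ |

In either case, fix a large $\kappa$. No linearization in the cycle is taken at a break point. Convolution of $\chi_1$ and $\chi_2$ with a sufficiently narrow even mollifier keeps them convex and nondecreasing, and leaves them unchanged near the linearization points. Hence the cycle persists. Since $E$ is continuous, the linearization of $F$ at $Eu$ is constant for $u$ near each point of the cycle. ∎

**LEMMA 4.2.** *Suppose that the submatrix $[P^c,Q^c]$ of some matrix with graph $G$ is nonsingular, and that* (a) *or* (b) *fails. Then there are a tail $s$, a head $t$ and a symmetric nonsingular M-matrix $A$ with graph $G$, such that $\theta(A)$ is defined and lies outside $[0,1]$.*

PROOF. A nonzero term of the determinant gives a bijection $\pi:P^c\to Q^c$, with $\pi(i)$ equal or adjacent to $i$. Iterating $\pi$ from the tails, we obtain disjoint paths in $G$, one from each tail to a head, with interiors in $R$. These paths, together with the single vertices of $P\cap Q$, will be called *links*. Each link contains exactly one vertex of $P$ and one of $Q$.

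For a subgraph $H$ of $G$, let $L_H$ be its Laplacian matrix of order $n$. It has the degrees on the diagonal and $-1$ at each edge.

*Case 1: for some link from a tail $q$ to a head $p$, a component of $G-\{q,p\}$ meets $T$ and is adjacent to both $q$ and $p$.*

Take $s:=q$ and $t:=p$. Let $H$ be the union of the other links, and let

$$A_\tau:=I+L_G+\tau L_H.$$

Let $Z$ be the matrix whose columns are the indicator vectors of the other links and of the remaining single vertices. Its range is the kernel of $L_H$. The matrix $\hat A:=Z^t(I+L_G)Z$ is a strictly diagonally dominant M-matrix, whose graph is obtained from $G$ by contracting each of the other links to a vertex.

For any vector $r$, the vectors $v_\tau:=A_\tau^{-1}r$ are bounded as $\tau\to\infty$, and they satisfy $L_Hv_\tau\to0$ and $Z^t(I+L_G)v_\tau=Z^tr$. Therefore

$$A_\tau^{-1}\longrightarrow Z\hat A^{-1}Z^t.\tag{4.3}$$

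Let $C$ be the set of contracted links, and consider for $\hat A$ the elimination $(C\cup\{p\},\,C\cup\{q\})$. Put

$$\sigma:=-S_{\{q,p\}}(\hat A)_{qp},\qquad\sigma':=-S_{C\cup\{q,p\}}(\hat A)_{qp}.$$

The link from $q$ to $p$ avoids $C$. By hypothesis, some walk from $q$ to $p$, with neither of them in its interior, visits $C$. Lemma 2.2(ii) thus gives $\sigma>\sigma'>0$. This elimination is well defined by Lemma 3.1, and (4.1) gives $\sigma'd_p=1$. Hence

$$\theta(\hat A)=\sigma/\sigma'>1.\tag{4.4}$$

It remains to pass from $\hat A$ to $A_\tau$. In general, with $\Gamma:=A^{-1}$, Jacobi's identity for complementary minors shows that $A[P^c,Q^c]$ is nonsingular exactly when $\Gamma[Q,P]$ is. Writing $d=\Gamma[V,P]\,(Ad)_P-\Gamma e^s$ and using $d_Q=0$, we get

$$d_t=\Gamma[t,P]\,\Gamma[Q,P]^{-1}\,\Gamma[Q,s]-\Gamma_{ts}.$$

Moreover, $-\sigma$ is an entry of $\Gamma[\{s,t\},\{s,t\}]^{-1}$. By (4.3), all these submatrices of $A_\tau^{-1}$ converge to the corresponding ones of $\hat A^{-1}$. So $\theta(A_\tau)$ is defined and exceeds $1$ for large $\tau$.

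*Case 2: Case 1 does not occur.*

The arrow joining the ends $q,p$ of a link is then a bridge of $G_T$. Indeed, another path from $q$ to $p$ in $G_T$ would produce a component as in Case 1. Since (a) or (b) fails, there must be a further arrow. That is, there are two links, from $q$ to $p$ and from $q'$ to $p'$, and a path $\Pi$ from $p$ to $q'$ with interior in $R$.

The interior of $\Pi$ meets no link. For suppose that it meets the link from $q''$ to $p''$. It then lies in a component of $G-\{q'',p''\}$ adjacent to both vertices, and this component does not meet $T$. So the ends of $\Pi$ are $q''$ and $p''$, whereas they belong to different links.

Take $s:=q$ and $t:=p'$. Let $H$ be the union of $\Pi$ and all the links, and let

$$A_\varepsilon:=I+L_H+\varepsilon L_G.$$

For $\varepsilon=0$, the system (4.1) is uniquely solvable. One solves by recursion along each link other than that from $q'$ to $p'$, then the Dirichlet problem on $\Pi$, and finally by recursion from $q'$ to $p'$. The remaining vertices are decoupled.

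At the interior vertices of the path $q\dots p\dots q'\dots p'$, other than $p$, the equations read $d_{\rm next}=3d-d_{\rm previous}$. From $q$ to $p$ the values start with $0,1$ and increase, so $d_p>0$. On $\Pi$ they are positive, except for $d_{q'}=0$. After $q'$ they are therefore negative and decreasing, so $d_{p'}<0$. Also $\sigma>0$, because $H$ connects $q$ with $p'$. Thus $\theta(A_0)<0$, and by continuity $\theta(A_\varepsilon)$ is defined and negative for small $\varepsilon>0$. ∎

**LEMMA 4.3.** *Suppose that* (a) *and* (b) *hold and that* (c) *fails. For every nonsingular M-matrix $A$ with graph $G$, there is $F\in\mathcal M(G)$, with linear part $A$ and locally Lipschitz continuous $F'$, such that $\|u^k\|\to\infty$ for a nonempty open set of starting points.*

PROOF. Let $qp$ be an arrow whose head side $H$ is as large as possible. Since (c) fails, $q$ lies on the head side $H'$ of another arrow $q'p'$, and then so does $p$. If $q'p'$ were on the tail side of $qp$, then $H'$ would contain $H\cup\{q\}$, contrary to the choice of $H$. Thus each of the two arrows lies on the head side of the other.

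Renumber $q,p,p',q'$ as $1,2,3,4$, and take

$$\varphi_1(r)=\varphi_4(r)=r_+^8,\qquad\varphi_2(r)=\varphi_3(r)=r_+^2,\qquad\varphi_i=0\ \text{ otherwise}.$$

Let $S:=S_T(A)$ and $M:=S_{\{1,2,3,4\}}(A)=S_{\{1,2,3,4\}}(S)$. The two arrows are bridges that face each other. By Lemma 2.2(ii), $M$ is therefore tridiagonal and irreducible, with $m_{12}=s_{12}$ and $m_{43}=s_{43}$.

Let $w$ satisfy all the linear equations, and let $z:=Ew_Q$, $x:=w_1>0$ and $y:=w_4>0$. Both $w$ and $z$ satisfy the equations in $R$, so (a) gives $s_{12}(z_2-w_2)=-f_1(w)$. Moreover, $f_1(w)=m_{11}x+m_{12}w_2+x^8$. The same holds for the other arrow, whence

$$z_1=x,\qquad z_2=\frac{m_{11}x+x^8}{|m_{12}|},\qquad z_3=\frac{m_{44}y+y^8}{|m_{43}|},\qquad z_4=y.$$

The vector $v$ of the first four components of $N(z)$ solves $(M+D)v=b$, with

$$D=\operatorname{diag}(8x^7,\,2z_2,\,2z_3,\,8y^7),\qquad b=(7x^8,\,z_2^2,\,z_3^2,\,7y^8)^t.$$

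Suppose that $x>x_0$ and $y>x^4$, with $x_0$ large. Below, $c$ and $C$ stand for positive constants that depend only on $M$. Since $v\ge0$, rows $3,2,1$ and $4$ give in turn

$$v_3\ge c\,y^8,\qquad v_2\ge c\,\frac{y^8}{x^8},\qquad v_1\ge c\,\frac{y^8}{x^{15}}\ge c\,y^{17/4},\qquad v_4\ge c\,y.$$

Row $i$ of $M+D$ has sum at least $D_{ii}/2$, and $b_i\le D_{ii}z_i$. The row of a largest component of $v$ thus yields $\max_iv_i\le2\max_iz_i\le Cy^8$. Row $4$ now gives $v_4\le Cy$. For large $x_0$ we conclude that

$$v_4>2x\qquad\text{and}\qquad v_1>v_4^4.$$

The argument also applies with the two arrows interchanged. Let $\Omega$ be the set of those $w$ that satisfy the linear equations and

$$\min(w_1,w_4)>x_0,\qquad\max(w_1,w_4)>\min(w_1,w_4)^4.$$

This set is nonempty, and $w\mapsto N(Ew_Q)$ maps it into itself while at least doubling $\min(w_1,w_4)$. Since $N(Eu)$ always satisfies the linear equations, the set of $u$ with $N(Eu)\in\Omega$ is open. It contains $w_Q$ for every $w\in\Omega$. ∎

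The next theorem completes the proof of Theorem 2.3.

**THEOREM 4.4.** *If one of* (a)–(c) *fails, then one of the following holds:*

(i) *$F'(z)[P^c,Q^c]$ is singular for all $F\in\mathcal M(G)$ and all $z$.*

(ii) *There are $F\in\mathcal M(G)$, with locally Lipschitz continuous $F'$, and $y^0$ with $Fy^0\ge0$, such that the elimination is well defined and the reduced iterates fail to converge for all $u^0$ near $y^0_Q$.*

PROOF. Suppose that (i) is false. If (a) or (b) fails, apply Lemmas 4.2 and 4.1. Otherwise apply Lemma 4.3. Take $y^0:=N(Eu)$, with $u$ in the cycle or in the open set constructed there. Then $Fy^0\ge0$ by (2.3). ∎

## 5. SOME SPECIAL CASES

**COROLLARY 5.1.** *For $i\ne j$, the elimination of $y_j$ alone by means of $f_i$ is safe if and only if $ij$ is a bridge of $G$. If $ij$ is an edge but not a bridge, then every nonsingular M-matrix with graph $G$ is the linear part of a system with a cycle as in Lemma* 4.1.

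PROOF. Here $T=V$, the only tail is $i$ and the only head is $j$, so Theorem 2.3 gives the first statement. If $ij$ is an edge, the calculation leading to (4.4) gives $\theta(A)=\sigma/|a_{ij}|$. A second path from $i$ to $j$ makes $\sigma>|a_{ij}|$. ∎

**COROLLARY 5.2.** *Every elimination that retains only one unknown is safe. If $G$ has no cut vertex and at least two unknowns are retained, then the safe eliminations are exactly the accurate ones.*

PROOF. In the first case $G_T$ is a vertex or an edge. In the second, $P\ne Q$ implies $|T|\ge3$. The graph $G_T$ has no cut vertex either, so it has no bridge, and (a) and (b) cannot both hold. ∎

The second statement applies to periodic problems in one dimension and to the five-point scheme on a rectangle. Tridiagonal systems allow much more freedom.

**COROLLARY 5.3.** *Let $G$ be the path $1,2,\dots,n$, and let $P=\{p_1<\dots<p_r\}$ and $Q=\{q_1<\dots<q_r\}$. Then $(P,Q)$ is safe if and only if*

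$$\max(p_l,q_l)<\min(p_{l+1},q_{l+1}),\qquad1\le l<r,\tag{5.1}$$

*and the sequence of signs ($+$, $0$ or $-$) of the $p_l-q_l$ has no two consecutive equal nonzero terms, and no $+$ anywhere before a $-$.*

PROOF. The graph $G_T$ is a path, so (b) always holds. Condition (5.1) says that this path splits into arrows and single vertices of $P\cap Q$, as (a) requires. There is a further arrow exactly when two consecutive pieces are arrows with the same direction. Finally, (c) says that all the arrows pointing left precede all those pointing right. ∎

Single shooting has the sign sequence $+$, and shooting outwards from an interior point has $-\,+$. Both are safe. Shooting from the two ends to a fitting point has $+\,-$, and it is not safe.

Consider now the three-point discretization of $y''=\varphi(t,y)$ with Dirichlet conditions,

$$f_i=-y_{i-1}+2y_i-y_{i+1}+\varphi_i(y_i)=0,\qquad1\le i\le n,\qquad y_0=y_{n+1}=0,\tag{5.2}$$

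where the mesh size and the boundary data have been absorbed in the $\varphi_i$. Multiple shooting cuts $V$ into consecutive segments. On a segment $\{m+1,\dots,m'\}$, it uses (5.2) as a recursion. The recursion starts from an unknown pair $(\xi,\eta)$ that stands for $(y_m,y_{m+1})$, with $\xi=0$ on the first segment, and it ends with a pair $(\tilde y_{m'},\tilde y_{m'+1})$. The shooting equations require that each final pair equal the next initial pair, and that $\tilde y_{n+1}=0$.

**COROLLARY 5.4.** *Let the $\varphi_i\in C^1(\mathbb R)$ in* (5.2) *be convex and nondecreasing. For any choice of segments, the undamped Newton method for the multiple shooting equations is well defined and converges from every starting point.*

PROOF. At each cut, between $m$ and $m+1$, insert a new unknown $x$ with the equation $2x-y_m-y_{m+1}=0$. Replace $y_{m+1}$ by $2x-y_m$ in $f_m$, and $y_m$ by $2x-y_{m+1}$ in $f_{m+1}$. The linear part of the enlarged system is a tridiagonal, irreducibly diagonally dominant M-matrix.

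Let $Q$ consist of the new vertices and the first vertex of each segment. Let $P$ consist of the new vertices and the last vertex of each segment. Then (5.1) holds, no sign is $-$, and every second sign is $0$. So $(P,Q)$ is safe.

The retained unknowns at a cut are related to the shooting unknowns by $\xi=2x-y_{m+1}$ and $\eta=y_{m+1}$. The two retained residuals there are

$$\xi-\tilde y_m\qquad\text{and}\qquad(\tilde y_{m+1}-\eta)+(\tilde y_m-\xi),$$

and the last retained residual is $\tilde y_{n+1}$. Thus the reduced system and the shooting equations differ by invertible linear changes of unknowns and of equations. Newton's method is invariant under such changes. ∎

## 6. TWO EXAMPLES

The first example can be checked by hand. Take (5.2) with $n=4$ and

$$\varphi_1(r)=(r+1)_+,\qquad\varphi_2=\varphi_3=0,\qquad\varphi_4(r)=23\,(r+19)_+,$$

with the corners mollified within distance $1/2$. Eliminate $y_2$ by means of $f_1$ and $y_4$ by means of $f_3$. By Corollary 5.1, each of these eliminations is safe when applied alone. Together they have the sign sequence $+\,+$, and Table 1 shows a cycle of period two.

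Table 1.

| $u^k=(y_1,y_3)$ | $Eu^k$ | $w^{k+1}=N(Eu^k)$ |
|---|---|---|
| $(0,\,0)$ | $(0,\,1,\,0,\,-1)$ | $(-3,\,-8,\,-13,\,-18)$ |
| $(-3,\,-13)$ | $(-3,\,-6,\,-13,\,-20)$ | $(0,\,0,\,0,\,0)$ |

The second example is the test problem of [2,3]. With $h=1/10$ and $y_0=0$, it can be written

$$2y_i-y_{i-1}-y_{i+1}+h^2y_i^3=0,\quad1\le i\le9,\qquad y_{10}-y_9+(2y_{10}^3-y_{10})=0.$$

Continue the first nine nonlinearities as constants below $0$, and the last one below $6^{-1/2}$. This does not change the system on the order interval used in [3], and it gives a member of $\mathcal M(G)$. All the safe eliminations of Corollary 5.3 then converge globally.

On the other hand, let $Q=\{1,10\}$ and $P=\{5,6\}$. The argument of Lemma 4.3 applies to these cubic nonlinearities too. We write $\asymp$ for equality up to constant factors. For $u=(x,y)$ with $x$ and $y$ large, $z=Eu$ satisfies

$$z_i\asymp x^{3^{i-1}},\qquad z_{11-i}\asymp y^{3^{i-1}},\qquad1\le i\le5.$$

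The vector $v=N(z)\geq 0$ solves $(A+D)v=b$, with $D_{ii}\asymp z_i^2$ and $b_i\asymp z_i^3$. Let $y>x^4$. Rows $6,5,\dots,1$ give $v_6\ge c\,y^{81}$ and

$$v_1\ge\frac{c\,y^{81}}{(z_1\cdots z_5)^2}\ge\frac{c'\,y^{81}}{x^{242}}\ge c'\,y^{20}.$$

The row of a largest component of $v$ gives $v_6\le Cz_6$. For $j=7,\dots,10$ in turn, the row of a largest among $v_j,\dots,v_{10}$ gives $v_j\le Cz_j$, because $v_{j-1}\le Cz_{j-1}\asymp z_j^3$. Row $10$ also gives $v_{10}\ge c\,y$, so $v_{10}\asymp y$.

Hence $v_{10}>2x$ and $v_1>v_{10}^4$ if $x$ is large enough. The same estimates hold with the two ends interchanged. Shooting to the midpoint therefore diverges from all such starting points.

FINAL REMARKS. Theorem 2.3 concerns the whole class $\mathcal M(G)$. An elimination that is not safe may still converge globally for a particular system. Whenever it is well defined, it converges locally, by Lemma 2.1. Exact Jacobians have been used throughout, and they enter through (2.3). The forward difference approximations of [3] need not satisfy that inequality when $Fz$ has components of both signs, so Theorem 3.4 makes no assertion about discrete Newton or Fourier iterates.
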